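# PARAMETER CONVERGENCE FOR THE EM ALGORITHM ON LIKELIHOOD RIDGES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Vaida (2005) proved that EM sequences converge if the stationary points of the likelihood are isolated and the M-step has a unique maximizer at each of them. We remove the first assumption for a class of models that includes the analytic ones, with arbitrary missing data and no condition on the information matrices. The second is replaced by an identifiability condition that is necessary and sufficient. In analytic models the distributions computed at the E-step converge even without identifiability, either geometrically or according to an exact power law with rational exponent. Counterexamples show that infinite differentiability does not suffice, and that an MM algorithm can fail to converge even when its surrogate is a polynomial.

*Key words and phrases:* EM, Hellinger distance, Łojasiewicz inequality, MM algorithm, singular information.

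## 1. Introduction

This paper studies whether, and how fast, the EM algorithm of Dempster, Laird and Rubin (1977) converges when the likelihood may have ridges. Wu (1983) showed that limit points are stationary. Vaida (2005, Theorem 3) showed that the whole sequence converges when the stationary points are isolated and the M-step is unique at them. Isolation fails in overparametrized models, and checking it requires knowledge of the likelihood that EM is meant to avoid.

Later work replaced isolation by the Łojasiewicz inequality. Attouch and Bolte (2009) treated the proximal algorithm. Bolte and Pauwels (2016) and Lange, Won, Landeros and Zhou (2021) treated MM algorithms with strongly convex majorizers, and Chen, Fan and So (2026) treated Bregman methods. The closest work is that of Noll (preprint), who studies EM iterates for definable likelihoods through the proximal form of EM due to Chrétien and Hero (2000). Proving convergence first for what the E-step sees, and recovering the rest from the M-step, is an idea found in Noll's treatment of exponential families. It has a counterpart in Le Thi, Huynh and Pham Dinh (2018). To our knowledge, the available theorems that allow ridges need nondegenerate curvature, or a special structure such as an exponential family. In the sublinear case they give only upper bounds on the rate.

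We prove two results that need neither assumption. Theorem 2 contains Vaida's theorem and gives a necessary and sufficient condition for all EM sequences to converge. Theorem 3 gives the exact asymptotics of every EM sequence in an analytic model that is not geometrically convergent. Slow convergence of EM has been analyzed in particular models, for instance by Dwivedi et al. (2020). The precedent for a general law is the theory of analytic gradient flows of Kurdyka, Mostowski and Parusiński (2000) and Choi and Hung (2024). We borrow their characteristic exponents and control function. The new difficulty is that EM takes discrete steps on a possibly singular subset of an infinite-dimensional space of densities. The law holds in that space, and can fail in the parameter space.

Sections 2 and 3 give the conditions and results. Section 4 has examples, and Section 5 treats the MM algorithm. Proofs are in the Appendix.

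## 2. Preliminaries

Fix the observed data $y$, and let the missing data $z$ range over any $\sigma$-finite measure space. The model $p(y,z|\theta)$ is defined for $\theta\in\Omega$, and the log-likelihood $l(\theta)=\log p(y|\theta)$ is maximized over $\Theta\subset\Omega$. Put $q_\theta(z)=p(z|y,\theta)$ and

$$Q(\theta'|\theta)=\int q_\theta\log p(y,z|\theta'),\qquad D(\theta'|\theta)=\int q_\theta\log\frac{q_\theta}{q_{\theta'}}.$$

Then

$$l(\theta')-l(\theta)=Q(\theta'|\theta)-Q(\theta|\theta)+D(\theta'|\theta). \tag{1}$$

In an *EM sequence*, $\theta^{(t+1)}$ is any maximizer of $Q(\cdot|\theta^{(t)})$ over $\Theta$.

Let $\Phi(\theta)=2\sqrt{q_\theta}\in L^2$, and let $\rho(\theta,\theta')=\|\Phi(\theta)-\Phi(\theta')\|$ be the corresponding Hellinger distance. The inequality $\log u\le u-1$ gives

$$\rho(\theta,\theta')^2\le4D(\theta'|\theta). \tag{2}$$

**Regularity conditions**

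We always assume the following. They are implied by Vaida's conditions of the same names, in which $\Theta=\Omega$.

R1: $\Omega$ is open in $R^d$, and $\Theta$ is closed in $\Omega$.

R2: $l$ is continuous.

R3: The sets $\{\theta'\in\Theta:l(\theta')\ge l(\theta)\}$, $\theta\in\Theta$, are compact.

R4: The densities $q_\theta$ are positive on a common support.

R5: $Q$ is finite and continuous on $\Theta\times\Theta$.

By (1), these conditions ensure that the M-step has a solution. Write

$$G(\theta)=\max_{\theta'\in\Theta}Q(\theta'|\theta)-Q(\theta|\theta),\qquad \mathcal F=\{\theta\in\Theta:G(\theta)=0\}.$$

We call $\mathcal F$ the set of fixed points. A fixed point $\theta^*$ is *tame* if there are $c>0$ and $\eta\in(0,1)$ such that

$$G(\theta)\ge c\{l(\theta^*)-l(\theta)\}^{2\eta} \tag{3}$$

for all $\theta\in\Theta$ near $\theta^*$ with $l(\theta)<l(\theta^*)$. Vaida's isolation condition R6 is replaced by the following.

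R6′: Every compact connected subset of $\mathcal F$ with more than one point contains a tame point.

This can usually be checked without locating any fixed point. Say that $D$ is *quadratically bounded* if $D(\theta'|\theta)\le C_K\|\theta'-\theta\|^2$ on each compact $K\subset\Theta$. This holds whenever $l$ and $Q$ are twice continuously differentiable.

**Lemma 1.** *Each of the following implies* R6′.

(a) *$\Theta=\Omega$, the functions $l$ and $Q(\cdot|\theta)$ are differentiable, and the stationary points of $l$ are isolated.*

(b) *$D$ is quadratically bounded, and $\Theta$ and $l$ are subanalytic in $\Omega$.*

(c) *$D$ is quadratically bounded, $\Theta=\Omega$, and $l$ is $C^2$ with Hessian of rank at least $d-1$ at each stationary point.*

Case (b) covers any analytic $l$, with $\Theta=\Omega$ or with $\Theta$ defined by finitely many analytic equations and weak inequalities. The idea behind (c) is from Hale and Raugel (1992).

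Two distinct points of $\Theta$ are *twins* if they have the same $q_\theta$ and the same likelihood. Equivalently, they give the same $p(y,z|\theta)$ for almost all $z$. We compare Vaida's uniqueness condition C2, required here only on $\mathcal F$, with an identifiability condition.

C2: For each $\theta\in\mathcal F$, the maximizer of $Q(\cdot|\theta)$ is unique.

C3: No point of $\mathcal F$ has a twin.

By (1), C2 implies C3. Also, C3 holds whenever the complete-data density $p(y,\cdot|\theta)$ determines $\theta$.

For rates of convergence we need the complete-data model to be analytic.

A: $\Theta$ is subanalytic in $\Omega$. Each $\theta_0\in\Omega$ has a complex neighborhood to which all the functions $\theta\mapsto\log p(y,z|\theta)$ extend holomorphically, and on which

$$|\log p(y,z|\theta)-\log p(y,z|\theta_0)|\le b(z),\qquad\text{where }\int q_{\theta_0}e^{b}<\infty .$$

The requirement on $p$ holds for finitely many latent states with positive analytic probabilities. It holds for analytic curved exponential families whose sufficient statistic has, given $y$, a finite moment generating function near zero. It also holds for models such as logistic regression with normal random effects, with $b(z)=\epsilon(1+\|z\|^2)$.

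## 3. The Main Results

We first recall the result to be improved.

**Theorem 1.** (Vaida (2005)) *Suppose that $l$ is continuously differentiable, that the assumptions of Lemma* 1(a) *hold, and that $Q(\cdot|\theta)$ has a unique maximizer at each stationary point $\theta$. Then every EM sequence converges to a stationary point.*

Our first result contains this one, by Lemma 1(a).

**Theorem 2.** *Assume* R6′. *Then all EM sequences converge if and only if* C3 *holds. Under* C3 *the limit belongs to $\mathcal F$, and $l(\theta^{(t+1)})>l(\theta^{(t)})$ whenever $\theta^{(t+1)}\ne\theta^{(t)}$. These conclusions extend to every sequence in $\Theta$ that satisfies, for a fixed $\kappa\in(0,1]$,*

$$Q(\theta^{(t+1)}|\theta^{(t)})-Q(\theta^{(t)}|\theta^{(t)})\ge\kappa\,G(\theta^{(t)}). \tag{4}$$

In particular, when $l$ is analytic and $Q$ is $C^2$, the isolation assumption can simply be deleted from Theorem 1. The theorem also explains Vaida's cyclic example: under the augmentation used there, the two maxima are twins.

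The next lemma shows that, for an analytic model, the Hellinger distance is controlled by finitely many coordinates and approximates $D$ uniformly, even where the information is singular.

**Lemma 2.** *Assume* A, *and let $K\subset\Theta$ be compact. Then $l$ and $\Phi$ are analytic on $\Omega$, and there are $C$ and finitely many $\phi_i\in L^2$ such that, for $\theta,\theta'\in K$,*

(a) $\rho(\theta,\theta')\le\sum_i|\langle\phi_i,\Phi(\theta')-\Phi(\theta)\rangle|$;

(b) $|D(\theta'|\theta)-\tfrac12\rho(\theta,\theta')^2|\le C\rho(\theta,\theta')^3$.

It follows from Lemma 1(b) that A implies R6′. The second main result does not assume C2 or C3.

**Theorem 3.** *Assume* A, *and let $\theta^*$ be a limit point of an EM sequence. Then $\sum_t\rho(\theta^{(t)},\theta^{(t+1)})<\infty$, $\Phi(\theta^{(t)})\to\Phi(\theta^*)$, and any other limit point is a twin of $\theta^*$. Exactly one of the following holds.*

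(i) *Both $\rho(\theta^{(t)},\theta^*)$ and $l(\theta^*)-l(\theta^{(t)})$ are $O(\lambda^t)$ for some $\lambda\in(0,1)$.*

(ii) *There are a rational $\gamma>0$ and a nonzero $\xi\in L^2$ such that*

$$t^\gamma\{\Phi(\theta^{(t)})-\Phi(\theta^*)\}\to\xi\ \text{ in }L^2,\qquad t^{1+2\gamma}\{l(\theta^*)-l(\theta^{(t)})\}\to\frac{\gamma^2\|\xi\|^2}{1+2\gamma}. \tag{5}$$

*For a given $\theta^*$, only finitely many values of $\gamma$ are possible.*

To pass to the parameter, let $I_m$ be the Fisher information of the family $q_\theta$ at $\theta^*$. Let $I_c=I_m-\nabla^2l(\theta^*)$ be the complete-data information.

**Corollary 1.** *Assume* A *and* C3. *In case* (i), *$\theta^{(t)}\to\theta^*$ at least geometrically. In case* (ii), *$ct^{-\gamma}\le\|\theta^{(t)}-\theta^*\|\le Ct^{-\gamma'}$ for large $t$ and some $c,C,\gamma'>0$. If in addition $I_m$ is nonsingular, or if $\theta^*$ is interior to $\Theta$ and $I_c$ is nonsingular, then*

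$$t^\gamma(\theta^{(t)}-\theta^*)\to v\ne0,\qquad v^TI_mv=\|\xi\|^2 .$$

*Under the second of these assumptions, $\nabla^2l(\theta^*)v=0$ and $\gamma\le1$.*

The direction $\xi$ can also determine a parameter that is unidentified in the limit, as a frequency is when its amplitude vanishes. This gives convergence in some cases where C2 and C3 fail.

**Corollary 2.** *Assume* A, *and write $\theta=(\theta_1,\theta_2)$ with $\theta_1$ scalar. Suppose that $q_{(0,\theta_2)}$ does not depend on $\theta_2$. Suppose also that the scores $\partial\log q_\theta/\partial\theta_1$ at the points $(0,\theta_2)$ are nonzero and pairwise nonproportional. If $\theta_1^{(t)}\to0$ and case* (ii) *holds, then $\theta^{(t)}$ converges.*

## 4. Illustrative Examples

Consider a nonlinear regression with independent responses $y\sim N(g(\theta),I)$ and $z\sim N(h(\theta),I)$, where $z$ is missing and $y=0$ is observed. The M-step minimizes

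$$\tfrac12\|g(\theta)\|^2+\tfrac12\|h(\theta)-h(\theta^{(t)})\|^2. \tag{6}$$

Condition C3 holds if $h$ is one-to-one. Condition A holds if $g$ and $h$ are analytic and $\Theta$ is subanalytic.

**An EM that converges on a ridge.** Take $\Theta=[-1,1]^2$, $1<\mu<3$, and

$$g(\theta)=(\theta_1^2/\sqrt2,\ \sqrt\mu\,\theta_1\theta_2^3),\qquad h(\theta)=(\theta_1,\theta_2^3).$$

The likelihood is maximal on the segment $\theta_1=0$. The missing information $\mathrm{diag}(1,9\theta_2^4)$ has nonconstant rank, and $I_c$ is singular at the origin. Nevertheless, all EM sequences converge by Theorem 2.

With $(a_t,b_t)=h(\theta^{(t)})$, the minimizer of (6) satisfies

$$a_t=a_{t+1}(1+a_{t+1}^2+\mu b_{t+1}^2),\qquad b_t=b_{t+1}(1+\mu a_{t+1}^2).$$

Put $s_t=b_t/a_t$, and start from $a_0,b_0>0$ with $\mu'=1+25\mu s_0^2<\mu$. Since $s_{t+1}\le5s_t$, induction gives

$$s_{t+1}/s_t\le(1+\mu'a_{t+1}^2)/(1+\mu a_{t+1}^2)<1.$$

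As $a_t$ decreases to zero, $\sum a_t^2=\infty$, and so $s_t\to0$. Hence $a_{t+1}^{-2}-a_t^{-2}\to2$, which gives $a_t\sim(2t)^{-1/2}$ and $b_t=t^{-\mu/2+o(1)}$.

Thus $\gamma=1/2$ and $\|\xi\|^2=1/2$, and the likelihood gap is asymptotic to $1/(16t^2)$, as (5) requires. On the other hand $\|\theta^{(t)}\|=t^{-\mu/6+o(1)}$, and $\mu$ may be irrational. Theorem 3 would therefore be false with $\theta$ in place of $\Phi(\theta)$.

Every positive rational $\gamma$ occurs in some model. For $\Theta=[0,1]$, $g=\theta^m$ and $h=\theta^n$ with integers $m>n\ge1$, the recursion is $a_t=a_{t+1}+(m/n)a_{t+1}^{2m/n-1}$. This gives $\gamma=n/\{2(m-n)\}$.

**A spiraling EM.** Condition R6′ cannot be dropped, even for $C^\infty$ models. We adapt the classical "Mexican hat" construction (see Absil, Mahony and Andrews (2005)). In $\Theta=R^2$, use polar coordinates $(1+s,\psi)$. For $s>0$ put

$$w=1/s-s,\qquad \varphi=w-\psi,\qquad f=\exp(-w+2\cos\varphi),$$

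and put $f=0$ on the closed unit disc. Take $g=\sqrt{2f}$, which is $C^\infty$, and $h(\theta)=\theta$. The stationary points form the disc, and R1–R5 and C2 hold.

Start outside the disc with $w_0$ large. Since $\theta^{(t)}-\theta^{(t+1)}=\nabla f(\theta^{(t+1)})$, the iterates stay outside it. Since $f$ decreases, $w_t\ge w_0-4$. Each step has length $O(w^2f)$, so Taylor's formula gives

$$\varphi_{t+1}-\varphi_t=f\|\nabla w\|^2(1+2\sin\varphi+\epsilon_t),$$

where the right side is evaluated at $\theta^{(t+1)}$. Both $\epsilon_t$ and $f\|\nabla w\|^2$ are uniformly small when $w_0$ is large.

So $\varphi_t$ moves in small steps, upward near $\pi/2$ and downward near $3\pi/2$ modulo $2\pi$, and is therefore bounded. Limit points are stationary, so $w_t\to\infty$. Hence $\psi_t\to\infty$ with increments tending to zero, and every point of the unit circle is a limit point.

## 5. Convergence of the MM Algorithm

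The MM algorithm of Lange, Hunter and Yang (2000) maximizes a surrogate $U(\theta'|\theta)=l(\theta')-D(\theta'|\theta)$, where now $D$ is any nonnegative function with $D(\theta|\theta)=0$. We read the conditions of Section 2 with $U$ in place of $Q$, and omit R4. Vaida's theorem holds for EM and MM alike. Once ridges are allowed, the two classes behave differently.

**Theorem 4.** (a) *Assume* R6′ *and* C2. *Suppose that some continuous pseudometric $\rho$ satisfies* (2), *and that $D=0$ wherever $\rho=0$. Then every MM sequence converges.*

(b) *The assumption on $\rho$ cannot be omitted, even when $l$ and $U$ are polynomials. On $\Theta=\Omega=\{\theta\in R^2:0<\|\theta\|^2<2\}$, put $s=\|\theta\|^2-1$, $s'=\|\theta'\|^2-1$, and*

$$l(\theta)=-s^4,\qquad D(\theta'|\theta)=\{s'-s+s\det(\theta,\theta')\}^2+(s'-s)^2+\|\theta'-\theta\|^4. \tag{7}$$

*Then* R1–R3, R5, R6′ *and* C2 *hold. Every MM sequence started at a sufficiently small $s>0$ has the whole unit circle as its set of limit points.*

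Part (a) covers surrogates obtained by linearizing a convex function $\Psi$ on $R^d$ with Lipschitz gradient. There $\rho$ is a multiple of $\|\nabla\Psi(\theta')-\nabla\Psi(\theta)\|$.

## 6. Discussion

In an analytic model, convergence of EM depends on identifiability from the complete data, and ridges of the observed likelihood do no harm. The proofs of Theorems 2 and 3 use only continuity and subanalyticity of $l$, together with (1) and Lemma 2. They therefore apply with a continuous subanalytic penalty such as the lasso, if twins are defined by the penalized likelihood.

The exponent in (5) can be recovered from a run. With $l_t=l(\theta^{(t)})$, the ratio $(l_{2t}-l_t)/(l_{4t}-l_{2t})$ tends to $2^{1+2\gamma}$.

Two limitations remain. As in Vaida's paper, R3 and R4 exclude limits at which the missing-data distribution degenerates, such as a zero mixing weight. Also, the necessity of C3 refers to all choices of maximizer at the M-step. A particular rule for breaking ties may converge without it.

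## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. *Definable* means definable in the o-minimal structure $R_{\rm an}$. Compact subanalytic sets are definable, as are continuous subanalytic functions on them. We use the following standard facts (see van den Dries and Miller (1996)).

(F1) First-order constructions, including infima and limits, preserve definability. A point can be chosen definably from each member of a definable family of nonempty sets.

(F2) A definable subset of the line is a finite union of points and intervals. A definable function on $(0,\epsilon)$ is given near zero by a convergent series $\sum_{j\ge j_0}c_js^{j/p}$.

(F3) The domain of a definable map splits into finitely many cells, on each of which the map is $C^1$. Planar cells over an interval are graphs of definable functions, or bands between such graphs (possibly infinite). In a definable family of functions of one variable, the number of intervals of monotonicity is bounded.

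Let $K$ be compact and definable, and let $f$ be continuous and definable on $K$. Let $x$ be an analytic map from a neighborhood of $K$ into a Hilbert space. The function $\rho_x(\theta,\theta')=\|x(\theta)-x(\theta')\|$ is definable on $K\times K$, because its square is analytic. Along a definable curve $\theta(s)$ in $K$, (F2) shows that $x(\theta(s))$ is a convergent power series in some $s^{1/p}$.

Define the *slope* $\sigma(\theta)\in[0,\infty]$ as the infimum of those $m>0$ for which

$$f(\theta')\ge f(\theta)-m\rho_x(\theta,\theta')$$

holds for all $\theta'\in K$ with $\rho_x(\theta,\theta')$ sufficiently small. The slope is definable. Along a curve in $K$ on which $f$ and $x$ are differentiable,

$$|df/ds|\le\sigma\,\|dx/ds\|\quad\text{wherever }\sigma<\infty. \tag{8}$$

Part (a) of the next lemma is an Ekeland-type argument. Part (b) is a form of the nonsmooth Łojasiewicz inequality of Bolte, Daniilidis and Lewis (2007).

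**Lemma 3.** (a) *Let $\theta\in K$ and $m,h>0$. Suppose that $\sigma(\theta')>m$ whenever $\rho_x(\theta,\theta')<h$ and $f(\theta)-mh<f(\theta')\le f(\theta)$. Then some $\theta'\in K$ has $\rho_x(\theta,\theta')\le h$ and $f(\theta')\le f(\theta)-mh$.*

(b) *For some $\eta\in[1/2,1)$, $\sigma\ge cf^\eta$ wherever $f$ is positive and small.*

(c) *For each $L$, there is $c$ such that $\sigma\ge cf^{1/2}$ wherever $f$ is positive and small and $\|x\|^2\le Lf$.*

**Proof.** (a) Let $\theta'$ minimize $f+m\rho_x(\theta,\cdot)$ on the compact set $\{\rho_x(\theta,\cdot)\le h\}$. Then $f(\theta')+m\rho_x(\theta,\theta')\le f(\theta)$, which suffices if $\rho_x(\theta,\theta')=h$. Otherwise the triangle inequality gives $\sigma(\theta')\le m$, and the hypothesis forces $f(\theta')\le f(\theta)-mh$.

(b) Let $\sigma_0(s)$ be the infimum of $\sigma$ on $\{f=s\}$. By (F2), we may assume it is finite for all small $s>0$. Choose a definable curve with $f(\theta(s))=s$ and $\sigma(\theta(s))\le\sigma_0(s)+s$. Then $\|dx/ds\|\le Cs^{1/p-1}$ for some $p\ge2$, and (8) gives $\sigma_0(s)+s\ge cs^{1-1/p}$.

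(c) Repeat this argument within $\{\|x\|^2\le Lf\}$. Now $\|x(\theta(s))\|\le\sqrt{Ls}$, so the series gives $\|dx/ds\|\le Cs^{-1/2}$. ∎

**Proof of Lemma 1.** In cases (a) and (c), $D(\cdot|\theta)$ has derivative zero at $\theta$, so fixed points are stationary by (1). This proves (a).

For (b), take any compact definable $K\subset\Theta$ and any number $l^*$. Apply Lemma 3 with $f=l^*-l$ and $x(\theta)=\theta$, and take $C_K\ge1$. For $\theta\in K$ with $f(\theta)$ positive and small, put $m=c_1f(\theta)^\eta$ and $h=m/(2C_K)$. If the constant $c_1$ is small, then $mh\le f(\theta)/2$, and $\sigma>m$ on $\{f(\theta)/2<f\le f(\theta)\}$. Lemma 3(a) and (1) give

$$G(\theta)\ge mh-C_Kh^2=cf(\theta)^{2\eta}. \tag{9}$$

Taking $K$ to be a neighborhood of a fixed point in $\Theta$ shows that the point is tame.

For (c), let $\Gamma\subset\mathcal F$ be compact and connected, with more than one point. Near a point of $\Gamma$, choose $d-1$ components of $\nabla l$ with independent gradients. Their common zeros form a $C^1$ curve $\Lambda$ containing all nearby stationary points. Every neighborhood of a point of $\Gamma$ contains a connected subset of $\Gamma$ with more than one point, so $\Gamma$ contains an arc of $\Lambda$.

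Near an inner point $\theta^*$ of this arc, $\nabla l=0$ and $l=l(\theta^*)$ on $\Lambda$. Hence

$$|l(\theta^*)-l(\theta)|\le C\,\mathrm{dist}(\theta,\Lambda)^2\le C\|\nabla l(\theta)\|^2.$$

Using $\theta'=\theta+\epsilon\nabla l(\theta)$ in (1), with $\epsilon$ small and fixed, gives $G(\theta)\ge c\|\nabla l(\theta)\|^2$. So $\theta^*$ is tame. ∎

**Proof of Theorem 2.** If $\theta\in\mathcal F$ has a twin $\theta'$, then $Q(\cdot|\theta)=Q(\cdot|\theta')$, and both points maximize this function. Thus $\theta,\theta',\theta,\theta',\dots$ is a divergent EM sequence.

Now assume C3 and (4). By (1),

$$l(\theta^{(t+1)})-l(\theta^{(t)})\ge\kappa G(\theta^{(t)})+D(\theta^{(t+1)}|\theta^{(t)}). \tag{10}$$

If the left side is zero, then $\theta^{(t)}\in\mathcal F$, and C3 gives $\theta^{(t+1)}=\theta^{(t)}$.

By R3, the likelihood increases to a finite limit $l^*$, and the set $\Gamma$ of limit points is a nonempty compact subset of $\{l=l^*\}$. Both terms on the right of (10) tend to zero. As a supremum of continuous functions, $G$ is lower semicontinuous, so $\Gamma\subset\mathcal F$.

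Any limit point $(\theta,\theta')$ of the pairs $(\theta^{(t)},\theta^{(t+1)})$ has $D(\theta'|\theta)=0$, so $\theta'=\theta$ by C3. Therefore $\|\theta^{(t+1)}-\theta^{(t)}\|\to0$. A bounded sequence with this property has a connected set of limit points.

Suppose that $\Gamma$ has more than one point. By R6′ it contains a tame point $\theta^*$. Choose an open ball $B$ about $\theta^*$ in which (3) holds and whose closure omits a point of $\Gamma$. Put $f_t=l^*-l(\theta^{(t)})$. If $\theta^{(t)}\in B$, then $f_t-f_{t+1}\ge cf_t^{2\eta}$. By (2), (10) and concavity,

$$\rho(\theta^{(t)},\theta^{(t+1)})\le2(f_t-f_{t+1})^{1/2}\le Cf_t^{-\eta}(f_t-f_{t+1})\le C(f_t^{1-\eta}-f_{t+1}^{1-\eta}). \tag{11}$$

When $f_t=0$, the first and last members both vanish.

Take $s_j\to\infty$ with $\theta^{(s_j)}\to\theta^*$, and let $t_j$ be the first later time at which the sequence is outside $B$. Summing (11) gives $\rho(\theta^{(s_j)},\theta^{(t_j)})\le Cf_{s_j}^{1-\eta}\to0$. By (2) and the triangle inequality, $\rho$ is continuous. A limit point of $\theta^{(t_j)}$ is therefore a twin of $\theta^*$, contradicting C3. ∎

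**Proof of Lemma 2.** The use of resolution of singularities below follows Watanabe (2009). By compactness, it suffices to prove (a) and (b) near each pair $(\theta_0,\theta_0')\in K\times K$. If $\rho(\theta_0,\theta_0')>0$, they follow from continuity. So suppose that $q_{\theta_0}=q_{\theta_0'}=q$, and let $b$ be one plus the maximum of the two bounds in A.

By domination, $p(y|\theta)$ is holomorphic near both points. The Schwarz lemma then gives $|\log q_\theta-\log q|\le b/8$ on smaller complex neighborhoods. Let $X$ be the Banach space with norm

$$\|u\|_X=\operatorname{ess\,sup}\,|u|/(\sqrt q\,e^{b/16}).$$

It embeds continuously in $L^2$. By Cauchy's estimates, $\Phi$ is an analytic map into $X$ near both points. The same argument at any $\theta_0=\theta_0'\in\Omega$ proves that $l$ and $\Phi$ are analytic.

Put $E(\theta,\theta')=\Phi(\theta')-\Phi(\theta)$. The ring of analytic germs at $(\theta_0,\theta_0')$ is Noetherian. Hence the ideal generated by all $\langle\phi,E\rangle$, $\phi\in L^2$, is generated by finitely many of them, say $\langle\phi_i,E\rangle$. Let $H=\sum_i\langle\phi_i,E\rangle^2$. We claim that, near $(\theta_0,\theta_0')$,

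$$\|E\|_X\le C\sqrt H. \tag{12}$$

If $H\equiv0$, then $E\equiv0$. Otherwise, Hironaka's theorem (see Watanabe (2009, Theorem 2.3)) gives a proper analytic map $\pi$ from a manifold onto a neighborhood of the pair with the following property. Near each point of the fiber over the pair, in suitable coordinates $u$ centered there, $H\circ\pi$ is the square of a monomial $u^\alpha$ times a positive analytic function.

For every $\phi$ we have $|\langle\phi,E\circ\pi\rangle|\le C_\phi|u^\alpha|$ near $u=0$, so the Taylor series of this function is divisible by $u^\alpha$. These functionals separate the points of $X$. Hence the $X$-valued Taylor series of $E\circ\pi$ is also divisible by $u^\alpha$, and $\|E\circ\pi\|_X\le C|u^\alpha|$ locally. Properness of $\pi$ gives (12).

After rescaling the $\phi_i$, (12) gives (a). It also gives $\|E\|_X\le C\rho$. Thus $R=(q_{\theta'}/q_\theta)^{1/2}$ satisfies $|R-1|/\min(1,R)\le C\rho e^{b/8}$. Since $\int q_\theta(R^2-1)=0$,

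$$D-\tfrac12\rho^2=-2\int q_\theta\{\log R-(R-1)+\tfrac12(R-1)^2\}.$$

The expression in braces is at most $|R-1|^3/\min(1,R)^3$ in absolute value. So the right side is bounded by $C\rho^3\int qe^{b/2}$, which proves (b). ∎

From now on assume A, and fix $\theta^*$. Let $K$ be a compact definable neighborhood in $\Theta$ of the compact set $\{l=l(\theta^*)\}$. On $K$ put

$$f=l(\theta^*)-l,\qquad x=\Phi-\Phi(\theta^*),\qquad r=\|x\|.$$

Where $f$ and $r$ are positive, let $N=r\sigma/f$. The next lemma adapts estimates of Kurdyka, Mostowski and Parusiński (2000) to slopes. Bounding the length of a curve of nearly minimal slope is an idea of Kurdyka (1998).

**Lemma 4.** *The following hold at points where $r$ is sufficiently small.*

(a) *Given $P$, there are $L>1$ and finitely many distinct rationals $k_j$ such that $N\le P$ implies $L^{-1}\le f/r^{k_j}\le L$ for some $j$.*

(b) *Given a rational $k>0$ and $L>1$, there is $\delta>0$ such that $L^{-1}\le f/r^k\le L$ implies $N\ge k-r^\delta$.*

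(c) *Given a rational $k>0$ and $a>0$, there are $\delta>0$ and $\beta\in[1/2,1)$ such that, when $f/r^k$ is close to $a$,*

$$N^2\ge k^2+|f/r^k-a|^{2\beta}-r^\delta.$$

**Proof.** Let $\nu(r,s)$ be the infimum of $N$ over the points with $r(\theta)=r$ and $f(\theta)=s$. Where $\nu$ is finite, choose definably such a point $\theta(r,s)$ with $N\le\nu+r$, and write $x(r,s)$ for its image. The functions $\langle\phi_i,x(r,\cdot)\rangle$ are bounded by $Cr$ and have boundedly many intervals of monotonicity. By Lemma 2(a),

$$\int\|\partial_sx(r,s)\|\,ds\le Cr. \tag{13}$$

(a) By (8) and (13), the integral of $ds/s$ over $\{s:\nu(r,s)\le P\}$ is bounded uniformly in $r\le1$. By (F3), over small $r$ the set $\{\nu\le P\}$ is a finite union of graphs and bands. The upper and lower boundaries of each band must have a bounded ratio. By (F2), each graph and each boundary is asymptotic to a positive multiple of a rational power of $r$.

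(b) We may assume that, for all small $r$, the infimum of $N$ over the indicated points at distance $r$ is finite. Choose a definable curve of such points, parametrized by $r$, on which $N$ is within $r$ of the infimum. On this curve

$$f=cr^k\{1+O(r^{1/p})\},\qquad x=r\{\omega_0+O(r^{1/p})\},\qquad\|\omega_0\|=1.$$

Both series can be differentiated termwise, so (8) gives $N\ge k-O(r^{1/p})$ on the curve. This proves (b).

(c) Put $\omega(r,v)=x(r,vr^k)/r$ and $n(v)=\lim_{r\to0}\nu(r,vr^k)$, and let $J=\{v>0:n(v)<\infty\}$. By (F3), for all but finitely many $v\in J$, the chosen point is a $C^1$ function near $(r,v)$ for all small $r$. For these $v$, the series expansion in $r$ gives $r\,\partial_r\omega\to0$.

Let $w(v)=\liminf v\|\partial_v\omega\|$ along a fixed sequence $r\to0$. By (13) and Fatou's lemma, $\int_Jw(v)\,dv/v<\infty$.

Apply (8) to a curve on which $(\log r,\log v)$ has velocity $(\zeta_1,\zeta_2)$. Since $\|\omega\|=1$, the vector $\partial_v\omega$ is orthogonal to $\omega$. In the limit we obtain, for almost every $v\in J$,

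$$k\zeta_1+\zeta_2\le n(v)\{\zeta_1^2+w(v)^2\zeta_2^2\}^{1/2}.$$

The choice $(0,1)$ shows that $w(v)>0$. The choice $(k,w(v)^{-2})$ then gives $n^2\ge k^2+w^{-2}$.

Consequently the definable function $(n^2-k^2)^{-1/2}$, taken as zero off $J$, is integrable near $a$. By (F2), there is a rational $\beta\in[1/2,1)$ such that $n(v)^2>k^2+|v-a|^{2\beta}$ for $v\ne a$ near $a$.

Let $r_0(v)$ be the largest number in $(0,1]$ such that $\nu(r,vr^k)^2\ge k^2+|v-a|^{2\beta}$ for all $r<r_0(v)$. This function is positive and definable, so $r_0(v)>|v-a|^p$ near $a$ for some $p>0$. The assertion follows when $r\le|f/r^k-a|^p$. In the remaining case $|f/r^k-a|^{2\beta}<r^{2\beta/p}$, and it follows from (b) with a smaller $\delta$. ∎

**Proof of Theorem 3.** A subscript $t$ denotes evaluation at $\theta^{(t)}$, and $t$ is always large. Put $\rho_t=\|x_{t+1}-x_t\|$.

*Step 1: convergence.* The sequence eventually lies in $K$, and $f_t\downarrow0$. By (9), inequality (11) holds for all large $t$. Summing it proves the first assertions of the theorem and gives

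$$r_t\le Cf_t^{1-\eta}. \tag{14}$$

By (1), the M-step satisfies

$$f_{t+1}+D(\theta^{(t+1)}|\theta^{(t)})\le f(\theta)+D(\theta|\theta^{(t)}),\qquad\theta\in K. \tag{15}$$

If $r_t=0$, taking $\theta=\theta^*$ gives $f_{t+1}=0$. If some $f_t$ is zero, (i) follows from (14). So assume that $f_t,r_t>0$, and put $\tau_t=f_t/r_t^2$.

Suppose that $\liminf\tau_t>0$. Put $m=h=c_1\sqrt{f_t}$ with $c_1\le1/2$. The points in the hypothesis of Lemma 3(a) satisfy $f\ge f_t/2$ and $r^2\le Lf$, with $L$ independent of $t$ and $c_1$. By Lemma 3(c), that hypothesis holds if $c_1$ is small. Then (15) and Lemma 2(b) give $f_{t+1}\le f_t-m^2/4=(1-c_1^2/4)f_t$. With (14), this proves (i).

For the rest of the proof, suppose that $\liminf\tau_t=0$.

*Step 2: a one-step inequality.* Fix an integer $P>1+1/(1-\eta)$. By (14), $f_t/r_t^{P-1}\to\infty$. Put

$$\omega_t=x_t/r_t,\qquad u_t=(x_{t+1}-x_t)/(\tau_tr_t),$$

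$$W_t=\{\theta\in K:\ |r(\theta)/r_t-1|\le P\tau_t,\ \ 1-P^2\tau_t\le f(\theta)/f_t\le1\}.$$

Call $n\in(0,P]$ *admissible* at time $t$ if $N\ge n$ on $W_t$. We claim that if $n$ is admissible, $0\le k\le P$, and $\tau_t+r_t$ is small enough, then $F_t=f_t/r_t^k$ satisfies

$$\log\frac{F_{t+1}}{F_t}\le-\tau_t\left\{\frac{\|u_t+k\omega_t\|^2}{4}+\frac{n^2-k^2}{2}-C(\tau_t+r_t)\right\}. \tag{16}$$

To prove this, take $m=h=n\tau_tr_t(1-2P^2\tau_t)$. The points in the hypothesis of Lemma 3(a) lie in $W_t$, where

$$\sigma=Nf/r\ge n\tau_tr_t(1-P^2\tau_t)/(1+P\tau_t)>m.$$

So some $\theta$ has $\rho(\theta^{(t)},\theta)\le m$ and $f(\theta)\le f_t-m^2$. Also $m\le r_t$, and $\rho_t\le2\sqrt{f_t}=2\sqrt{\tau_t}\,r_t$. Hence (15) and Lemma 2(b) give

$$f_{t+1}\le f_t-(\rho_t^2+m^2)(\tfrac12-Cr_t).$$

Dividing by $f_t=\tau_tr_t^2$, we get

$$\log(f_{t+1}/f_t)\le-\tfrac12\tau_t(\|u_t\|^2+n^2)+C\tau_t(\tau_t+r_t)(1+\|u_t\|^2).$$

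Since $\tau_t\|u_t\|\le2\sqrt{\tau_t}$ is small,

$$\log(r_{t+1}/r_t)=\log\|\omega_t+\tau_tu_t\|=\tau_t\langle\omega_t,u_t\rangle+O(\tau_t^2\|u_t\|^2).$$

Subtract $k$ times this relation from the preceding one and complete the square. Using $\|u_t\|^2\le2\|u_t+k\omega_t\|^2+2P^2$ to absorb the error gives (16).

*Step 3: the exponent.* Take $L$ and the $k_j$ from Lemma 4(a). Say that $t$ has *type $j$* if $(2L)^{-1}\le f_t/r_t^{k_j}\le2L$, and that $t$ is *free* if it has no type. When $\tau_t+r_t$ is small, each $f/r^{k_j}$ stays on $W_t$ within a factor 2 of its value at $\theta^{(t)}$. So $P$ is admissible at free times. By Lemma 4(b), any fixed $n\in(0,P]$ with $n<k_j$ is admissible at times of type $j$.

We show that, for $2\le k\le P-1$,

$$\liminf f_t/r_t^k=0\quad\text{implies}\quad f_t/r_t^k\to0. \tag{17}$$

Fix $n\in(k,P]$ smaller than every $k_j$ that exceeds $k$. Suppose that $F_t\le\epsilon$ at a late time $t$, where $\epsilon<(2L)^{-1}$ is a small constant. Then $\tau_t\le\epsilon$, and $t$ has no type $j$ with $k_j\le k$. So $n$ is admissible, and (16) gives $F_{t+1}\le F_t$. By induction, $F_t$ is nonincreasing from then on, which proves (17).

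Taking $k=2$ shows that $\tau_t\to0$. If all late times were free, (16) would make $f_t/r_t^{P-1}$ eventually decreasing, whereas it tends to infinity. Hence some type occurs infinitely often. From now on, let $k$ be the smallest exponent of such a type, and $F_t=f_t/r_t^k$.

Since $\tau_t\to0$ and $f_t/r_t^{P-1}\to\infty$, we have $2<k<P-1$. By (17), $\liminf F_t>0$, which excludes types with larger exponents at late times. At a free time $F_{t+1}\le F_t$. At any other late time $F_{t+1}\le2L(r_t/r_{t+1})^k\le4L$. So $F_t$ stays between two positive constants, and $\tau_t=F_tr_t^{k-2}=O(r_t^{k-2})$.

*Step 4: the control function.* Put $w_t=u_t+k\omega_t$. By Lemma 4(b), there is $\delta\in(0,\min(1,k-2)]$ such that the number $n$ defined by

$$n^2=k^2+B_t-Cr_t^\delta \tag{18}$$

is admissible, with $B_t=0$. Let $\alpha=\delta/2$. We have $r_{t+1}/r_t\le1-k\tau_t+\tau_t\|w_t\|$, so concavity gives

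$$r_{t+1}^\alpha-r_t^\alpha\le\alpha\tau_tr_t^\alpha(\|w_t\|-k)\le\alpha\tau_tr_t^\alpha(\|w_t\|^2-1).$$

Adding this to (16) shows that $V_t=\log F_t+r_t^\alpha$ satisfies

$$V_t-V_{t+1}\ge c\tau_t(\|w_t\|^2+B_t+r_t^\alpha). \tag{19}$$

Since $V_t$ is bounded, it converges, and so $F_t\to a$ for some $a>0$.

Now apply Lemma 4(c). On $W_t$ we have $f/r^k=F_t+O(\tau_t)$, and $2\beta\ge1$. After decreasing $\delta$, the number in (18) is therefore admissible with $B_t=|F_t-a|^{2\beta}$. So (19) holds with this $B_t$ and the new $\alpha=\delta/2$.

The sequence $g_t=V_t-\log a$ decreases strictly to zero, and $g_t^{2\beta}\le C(B_t+r_t^\alpha)$. Thus (19) gives $g_t-g_{t+1}\ge c\tau_t\|w_t\|g_t^\beta$. By concavity, $g_t^{1-\beta}-g_{t+1}^{1-\beta}\ge c\tau_t\|w_t\|$, and so

$$\sum_t\tau_t\|w_t\|<\infty. \tag{20}$$

*Step 5: the asymptotics.* By definition, $x_{t+1}=(1-k\tau_t)x_t+\tau_tr_tw_t$. For a large fixed $T$, put $\pi_t=\prod_{T\le s<t}(1-k\tau_s)$ and $Y_t=x_t/\pi_t$. Then

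$$\|Y_{t+1}-Y_t\|\le2\tau_t\|w_t\|\,\|Y_t\|.$$

By (20), $Y_t$ converges in $L^2$ to a nonzero limit. Hence $\tau_t=F_tr_t^{k-2}\sim c_0\pi_t^{k-2}$ for some $c_0>0$, and

$$\pi_{t+1}^{2-k}-\pi_t^{2-k}=\pi_t^{2-k}\{(1-k\tau_t)^{2-k}-1\}\to k(k-2)c_0.$$

With $\gamma=1/(k-2)$, it follows that $t^\gamma x_t\to\xi\ne0$ and

$$t\tau_t\to\frac1{k(k-2)}=\frac{\gamma^2}{1+2\gamma}.$$

Since $f_t=\tau_tr_t^2$, this proves (5). Finally, $K$, $\eta$, $P$ and the $k_j$ depend only on the model and $\theta^*$, so only finitely many $\gamma$ can occur. ∎

**Proof of Corollary 1.** Put $e_t=\theta^{(t)}-\theta^*$. By C3, the continuous definable function $r+|f|$ vanishes on $K$ only at $\theta^*$. So $\max\{\|\theta-\theta^*\|:r+|f|\le s\}$ tends to zero with $s$, and by (F2) it is at most $Cs^{1/p}$. Therefore

$$cr_t\le\|e_t\|\le C(r_t+f_t)^{1/p},$$

which gives the stated bounds.

Let $S$ be the derivative of $\Phi$ at $\theta^*$. Then $S^*S=I_m$ and $x_t=Se_t+O(\|e_t\|^2)$. If $I_m$ is nonsingular, (5) gives $t^\gamma e_t\to v$ with $Sv=\xi$.

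If $\theta^*$ is interior and $I_c$ is nonsingular, expanding the first-order condition for the M-step gives

$$I_ce_{t+1}=I_me_t+O(\|e_t\|^2)=S^*x_t+O(\|e_t\|^2).$$

Thus $(t+1)^\gamma\|e_{t+1}\|\le C+o(1)\,t^\gamma\|e_t\|$, so $t^\gamma e_t$ is bounded. It then converges to $v=I_c^{-1}S^*\xi$, and again $Sv=\xi$. Hence $I_cv=I_mv$, that is, $\nabla^2l(\theta^*)v=0$.

It follows that $v^TI_c(e_{t+1}-e_t)=O(t^{-2\gamma})$. If $\gamma>1$, summation gives $v^TI_ce_t=o(t^{-\gamma})$. This contradicts $v^TI_cv=\|\xi\|^2>0$. ∎

**Proof of Corollary 2.** Along a subsequence tending to $(0,\theta_2)$,

$$x_t=\Phi(\theta^{(t)})-\Phi(0,\theta_2^{(t)})=\theta_1^{(t)}\{\partial_1\Phi(0,\theta_2)+o(1)\}.$$

By (5), the nonzero vector $\partial_1\Phi(0,\theta_2)$ is proportional to $\xi$. It equals $\sqrt{q_{\theta^*}}$ times the score, so only one value of $\theta_2$ is possible. ∎

**Proof of Theorem 4.** (a) The sufficiency proof of Theorem 2 uses only (1), (2), continuity and the triangle inequality for $\rho$. Each appeal to C3 concerns a fixed point $\theta$ and a point $\theta'$ with $D(\theta'|\theta)=0$ and $l(\theta')=l(\theta)$. Such a $\theta'$ maximizes $U(\cdot|\theta)$, so C2 gives $\theta'=\theta$.

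(b) Conditions R1–R3 and R5 are clear, and R6′ follows from the proof of Lemma 1(b). The fixed points form the unit circle. At such a point $\theta$, $U(\theta'|\theta)\le0$ with equality only for $\theta'=\theta$, so C2 holds.

Let $s>0$ be small and let $\theta'$ maximize $U(\cdot|\theta)$. Put $\Delta=s-s'$ and $Z=s\det(\theta,\theta')-\Delta$, and let $\chi$ be the signed angle from $\theta$ to $\theta'$. From (7),

$$\Delta^2\le D\le s^4-s'^4\le4s^3\Delta.$$

So $0\le\Delta\le4s^3$ and $D\le16s^6$. Hence $s'>0$, $\theta'$ is close to $\theta$, $|Z|\le4s^3$, and $|\det(\theta,\theta')|\le8s^2$. It follows that $\chi$ and $\|\theta'-\theta\|$ are $O(s^2)$, so the gradient of $\|\theta'-\theta\|^4$ is $O(s^6)$.

Use $(s',\chi)$ as coordinates for $\theta'$. The first-order condition in $\chi$ gives $sZ=O(s^6)$. The condition in $s'$ then gives $4s'^3-2\Delta=O(s^5)$. Therefore

$$s'=s-2s^3+O(s^5),\qquad\chi=2s^2\{1+o(1)\}.$$

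Along the sequence, $s_t^2\sim1/(4t)$ and $\chi_t\sim1/(2t)$. The radius tends to one, while the angle tends to infinity with increments tending to zero. ∎

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16**, 531-547.

Attouch, H. and Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* **116**, 5-16.

Bolte, J., Daniilidis, A. and Lewis, A. (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* **17**, 1205-1223.

Bolte, J. and Pauwels, E. (2016). Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* **41**, 442-465.

Chen, H., Fan, J. and So, A. M.-C. (2026). A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

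Choi, B. and Hung, P.-K. (2024). Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510.

Chrétien, S. and Hero, A. O. (2000). Kullback proximal algorithms for maximum likelihood estimation. *IEEE Trans. Inform. Theory* **46**, 1800-1810.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. Roy. Statist. Soc. Ser. B* **39**, 1-38.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* **48**, 3161-3182.

Hale, J. K. and Raugel, G. (1992). Convergence in gradient-like systems with applications to PDE. *Z. Angew. Math. Phys.* **43**, 63-124.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* **48**, 769-783.

Kurdyka, K., Mostowski, T. and Parusiński, A. (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.* **152**, 763-792.

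Lange, K., Hunter, D. R. and Yang, I. (2000). Optimization transfer using surrogate objective functions (with discussion). *J. Comput. Graph. Statist.* **9**, 1-20.

Lange, K., Won, J.-H., Landeros, A. and Zhou, H. (2021). Nonconvex optimization via MM algorithms: convergence theory. arXiv:2106.02805.

Le Thi, H. A., Huynh, V. N. and Pham Dinh, T. (2018). Convergence analysis of difference-of-convex algorithm with subanalytic data. *J. Optim. Theory Appl.* **179**, 103-126.

Noll, D. (preprint). Convergence of the EM algorithm via proximal techniques. Institut de Mathématiques de Toulouse.

Vaida, F. (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica* **15**, 831-840.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497-540.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, Cambridge.

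Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11**, 95-103.
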